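# Minimaxity under half-Cauchy type priors on several variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper continues the work of Polson and Scott (2012) and Maruyama and Matsuda (2023), who studied the risk of the half-Cauchy prior in a normal model with one scale parameter. We treat mixed models with any number of nested or crossed variance components and at least one residual degree of freedom. Minimaxity turns out to depend on the upper tail dependence between the scales. Independent half-Cauchy priors never give a minimax estimator, in any dimension. For a general class of U-shaped priors and designs with enough residual degrees of freedom, the Bayes estimator is minimax if and only if the components that are tail dependent on the bottom-level scale span the space of upper-level effects. The multivariate half-Cauchy prior gives a minimax estimator under an explicit condition, which covers every balanced one-way layout with at least 54 within-group degrees of freedom. When minimaxity fails in a well-replicated design, the excess risk is exponentially small.

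**MSC subject classification:** Primary 62C20.

**Keywords:** minimaxity, shrinkage, half-Cauchy prior, variance components, tail dependence.

## 1. Introduction

We study the multilevel normal model
$$
y\mid\beta\sim N_p(\beta,I_p),\qquad \beta=\theta+\tau_0u_0,\qquad \theta=\sum_{k=1}^K\tau_kZ_ku_k. \tag{1.1}
$$
Here $Z_1,\dots,Z_K$ are known design matrices, and $u_0,\dots,u_K$ are standard normal vectors, independent of each other and of the scales $\tau_0,\dots,\tau_K$. Let $V$ be the span of all columns of $Z_1,\dots,Z_K$, and put
$$
n=\dim V,\qquad d=p-n.
$$
We assume $n\ge1$ and $d\ge1$ throughout. Fixed effects with a flat prior can be removed by projection, which leaves a model of the same form.

Under the loss $\|\hat\beta-\beta\|^2$, the Bayes estimator is $\hat\beta=E[\beta\mid y]$. It is minimax when its risk $R(\beta)$ never exceeds $p$.

Gelman (2006) proposed the half-Cauchy distribution as a prior for the scales in such models. For the model without $\theta$, Polson and Scott (2012) supported this choice by computing the risk. The classical minimaxity results of Strawderman (1971) and Fourdrinier, Strawderman and Wells (1998) do not apply, because the prior of the shrinkage coefficient $1/(1+\tau_0^2)$ is U-shaped. Maruyama (1998) and Maruyama and Matsuda (2023) obtained sufficient conditions for U-shaped priors, and Maruyama and Matsuda (2024) proved minimaxity under the half-Cauchy prior itself for $p\ge7$.

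All these results concern a single scale. With several scales, one must also choose their joint distribution. Independent priors are the usual choice, while Fuglstad et al. (2020) and Aguilar and Bürkner (2023) advocate joint priors. The closest minimaxity result we know is that of Imai, Kubokawa and Ghosh (2019, Section 3). They consider two nested variance components, note that the resulting order constraint on the shrinkage coefficients makes minimaxity hard to prove, and change the prior to remove that constraint. Bhagwat, Strawderman and George (2026) construct proper Bayes minimax estimators with several fixed shrinkage targets.

Write $t_k=\tau_k^2$ and $t=(t_1,\dots,t_K)$. We consider proper prior densities
$$
\pi(t_0,t)=t_0^{b-1}h(t_0,t), \tag{1.2}
$$
where $h$ is positive and continuously differentiable, under the following assumptions.

**A.1** [bottom level] $0<b<1$, and $-c\le(1+t_0)\,\partial\log h/\partial t_0\le0$ for some constant $c$.

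**A.2** [upper levels] For some constant $L$, $|t_k\,\partial\log h/\partial t_k|\le L$ for all $k\ge1$. Also, $h(t_0,\cdot)$ is multivariate totally positive of order two (MTP$_2$):
$$
h(t_0,t\vee t')\,h(t_0,t\wedge t')\ge h(t_0,t)\,h(t_0,t').
$$

**A.3** [tails] $F(s)=P(t_0>s)$ is regularly varying at infinity with negative index. As $s\to\infty$, each $P(t_k>s)/F(s)$ stays bounded away from $0$ and $\infty$, and the limits
$$
\chi_k=\lim_{s\to\infty}P(t_k>s\mid t_0>s),\qquad k=1,\dots,K,
$$
exist.

The number $\chi_k$ measures upper tail dependence (Sibuya, 1960). The class includes independent half-Cauchy priors, the multivariate half-Cauchy prior, and half-Cauchy priors with a shared Pareto scale.

We show that minimaxity requires the columns of those $Z_k$ with $\chi_k>0$ to span $V$, and that this is also sufficient when $d$ is large enough. Thus the minimaxity of the half-Cauchy prior is lost as soon as one independent level is added. It is restored by making the scales tail dependent, without changing their marginal distributions.

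The reason is that a large observation near $V$ can be explained either by a large upper-level scale or by a large $\tau_0$. Without tail dependence, the prior gives too little weight to both being large. The posterior of $\tau_0$ then has two distant modes, and the risk exceeds $p$ where the weight begins to pass from one to the other.

Section 2 collects properties of the prior and the marginal density. Section 3 states and proves the main theorem, together with an explicit sufficient condition. Section 4 applies them to three families of priors.

## 2. Properties of the prior and the marginal density

Let
$$
v=1+t_0,\qquad \kappa=1/v,\qquad A_k=Z_kZ_k^{\top},\qquad A(t)=\sum_{k=1}^Kt_kA_k.
$$
Write $y=x+z$ with $x\in V^\perp$ and $z\in V$. The centered normal density with covariance $\Sigma$ is denoted by $\varphi(\cdot\,;\Sigma)$. Two conditional independences will be used. Given $t$, the vector $\theta$ is independent of $t_0$. Given $t_0$, the vector $x$ is independent of $(z,\theta)$.

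The marginal density $m(y)=E[\varphi(y-\theta;vI_p)]$ satisfies
$$
\frac{\nabla m}{m}=-E[\kappa(y-\theta)\mid y],\qquad
\frac{\Delta m}{m}=E\big[\kappa^2\|y-\theta\|^2-p\kappa\mid y\big]. \tag{2.1}
$$
Since $\hat\beta=y+\nabla\log m(y)$, the identity of Stein (1981) gives
$$
R(\beta)=p+E_\beta[D(y)],\qquad D=2\frac{\Delta m}{m}-\frac{\|\nabla m\|^2}{m^2}. \tag{2.2}
$$
The identity applies because Lemma 2.3 below shows that the first and second derivatives of $\log m$ are bounded.

As in Maruyama and Matsuda (2023), a correlation inequality is a main tool. We need its multivariate form (Fortuin, Kasteleyn and Ginibre, 1971; Karlin and Rinott, 1980). Every density on an interval is MTP$_2$.

**Lemma 2.1.** *Let $X$ have an MTP$_2$ density on a product of intervals. If $f$ and $g$ are non-decreasing in every coordinate, then $E[f(X)g(X)]\ge E[f(X)]E[g(X)]$ whenever these expectations exist.*

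Maruyama and Matsuda (2023) showed that under a U-shaped beta prior the shrinkage factor overshoots its limit. The first part of the next lemma bounds the overshoot. Put $\gamma=(1-b)\sqrt{2/b}$.

**Lemma 2.2.** *For $w\ge0$, let $\mu(w)$ be the mean of the density proportional to $\kappa^{q-1}(1-\kappa)^{b-1}\exp(-w\kappa)$ on $(0,1)$.*

1. *If $q>1$ and $0<b<1$, then $2w\mu(w)\le2q+\gamma^2+\gamma\sqrt{2q}$.*
2. *If $q>0$, $b=1$ and $w\ge q$, then $w\mu(w)\ge q-\sqrt q$.*

*Proof.* Let $\sigma^2$ be the variance and put $f=w\mu$, so that $f'=\mu-w\sigma^2$. Integrating the derivative of $\kappa^q(1-\kappa)^b\exp(-w\kappa)$ over $(0,1)$ gives
$$
w\sigma^2=b\mu+(f-q)(1-\mu). \tag{2.3}
$$

[Part 1] The variable $s=1-\kappa$ has density proportional to $s^{b-1}\exp\{-U(s)\}$, where $U'(s)=(q-1)/(1-s)-w$ is increasing. Integration by parts gives $E[sU']=b$ and $E[s^2U']=(b+1)E[s]$. Lemma 2.1 for the size-biased law of $s$ gives $E[s^2U']E[s]\ge E[s^2]E[sU']$, that is,
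$$
\sigma^2\le(1-\mu)^2/b.
$$

We have $f(0)=0$, and $f(w)\to q$ as $w\to\infty$ by Watson's lemma. If $\sup f>q$, the supremum is therefore attained at a point where $w\sigma^2=\mu$. There $\mu^2=f\sigma^2\le f(1-\mu)^2/b$, and (2.3) yields
$$
f-q=(1-b)\frac{\mu}{1-\mu}\le(1-b)\sqrt{f/b}.
$$
Thus $2f\le2q+\gamma\sqrt{2f}$. This implies $\sqrt{2f}\le\gamma+\sqrt{2q}$, and the claim follows.

[Part 2] Here $f(w)$ is the mean of a gamma distribution truncated to $(0,w)$, so it increases in $w$. At $w=q$, (2.3) reads $q\sigma^2=\mu-q(1-\mu)^2$. Hence $q(1-\mu)\le\sqrt q$. ∎

For $j\ge1$, define
$$
\Lambda_j=2(1-b+c)+\gamma^2+\gamma\sqrt{j+2(1-b+c)}. \tag{2.4}
$$

**Lemma 2.3.**

1. *Let $s>0$ have a probability density $s^{b-1}g(s)$ with $-c\le(1+s)g'/g\le0$, and let $y'\mid s\sim N_j(0,(1+s)I_j)$. Then, with $\kappa'=1/(1+s)$,*
$$
\|y'\|^2E[\kappa'^2\mid y']\le(j+\Lambda_j)E[\kappa'\mid y'].
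$$
2. *In the model (1.1), $E[\kappa\|y-\theta\|^2\mid y]\le p+\Lambda_p$ and*
$$
D(y)\le E[\kappa\mid y]\,\big\{2\Lambda_p-\|x\|^2E[\kappa\mid y]\big\}. \tag{2.5}
$$

*Proof.* [Part 1] The function $(1+s)^cg(s)$ is non-decreasing, so propriety forces $c>b$. Hence $q=j/2+1-b+c>1$. The posterior density of $\kappa'$, multiplied by $\kappa'$, is proportional to the density in Lemma 2.2 with $w=\|y'\|^2/2$, multiplied by $(1+s)^cg(s)$. This last factor is non-increasing in $\kappa'$. By Lemma 2.1, $E[\kappa'^2\mid y']/E[\kappa'\mid y']\le\mu(w)$, and Part 1 of Lemma 2.2 applies.

[Part 2] Given $(\theta,t)$, Part 1 applies to $y'=y-\theta$ and $s=t_0$. Together with $(E\kappa)^2\le E\kappa^2$ under this conditional law, it gives the first bound. It also gives $\Delta m/m\le\Lambda_pE[\kappa\mid y]$. The component of $\nabla m/m$ in $V^\perp$ is $-xE[\kappa\mid y]$, which proves (2.5). ∎

Finally, let $T=\max_{0\le k\le K}t_k$. By A.3, $\limsup_{s\to\infty}P(T>Ms)/F(s)$ tends to zero as $M\to\infty$. We can therefore fix $M>1$, $s_0\ge1$ and $\rho>0$, depending only on $\pi$, such that for $s\ge s_0$,
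$$
P(t_k>s,\ T\le Ms)\ge\rho F(s)\qquad(0\le k\le K), \tag{2.6}
$$
$$
P(t_0>s,\ t_k>s,\ T\le Ms)\ge\rho F(s)\qquad\text{if }\chi_k>0. \tag{2.7}
$$

## 3. Minimaxity

We say that $S\subset\{1,\dots,K\}$ *spans* if the columns of the $Z_k$, $k\in S$, span $V$. Regarding the $A_k$ as operators on $V$, define for such $S$
$$
J_S=\inf\Big\{\log\det\Big(\sum_{k\in S}a_kA_k\Big)+\log\Big(p+\sum_{k=1}^K\|A_k\|+\sum_{k\in S}a_k\Big)\Big\}. \tag{3.1}
$$
The infimum is over $a_k\ge0$ with $\sum_{k\in S}a_kA_k\succeq I_V$, and $\|A_k\|$ is the operator norm. The determinant measures the imbalance of the design. Note that $J_S\ge\log p$.

**Theorem 3.1.** *Assume A.1–A.3 and let $S_*=\{k:\chi_k>0\}$. There is a constant $C$, depending only on $\pi$, such that the following hold for every design.*

1. *If $S_*$ does not span, the Bayes estimator is not minimax.*
2. *If $S_*$ spans and $d^2\ge CpJ_{S_*}$, the Bayes estimator is minimax.*
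3. *Whatever $S_*$ is, if $d^2\ge CpJ_{\{1,\dots,K\}}$, then*
$$
\sup_\beta R(\beta)\le p+\exp\{-d^2/(Cp)\}.
$$

The prior is proper and the risk is bounded, so the estimators in Part 2 are also admissible. The theorem leaves open the case where $S_*$ spans but $d$ is too small for Part 2. For large designs of the usual kinds it gives an exact criterion.

**Corollary 3.1.** *Assume A.1–A.3.*

1. *Fix any design and replace each $Z_k$ by $r$ stacked copies of itself. For all sufficiently large $r$, the Bayes estimator is minimax if and only if $S_*$ spans.*
2. *Let $Z_1$ be the incidence matrix of a partition into groups of equal size at least two, and let $Z_2,\dots,Z_K$ be incidence matrices of strictly coarser partitions. There is $p_0$, depending only on $\pi$, such that for $p\ge p_0$ the Bayes estimator is minimax if and only if $\chi_1>0$.*

*In both cases the risk is at most $p+\exp\{-p/(4C)\}$.*

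*Proof.* In Part 1, replication leaves $n$ unchanged and multiplies each $A_k$ by $r$, up to an isometry of $V$. Dividing the $a_k$ by $r$ shows that $J_S=O(\log p)$ for each spanning $S$. In Part 2, $S$ spans if and only if $1\in S$, and $A_1$ is a multiple of $I_V$, so again $J_S=O(\log p)$. In both cases $d\ge p/2$ for large $p$, and Theorem 3.1 applies. ∎

### 3.1. Proof of Part 1 of Theorem 3.1

In this subsection the design is fixed, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on it. We need a lower bound on the risk itself, since positivity of $D$ at a point does not rule out minimaxity.

For $r\ge0$ and $j=0,1,2$, put $\bar r=\max(r,1)$ and
$$
\psi_j(r,t)=\bar r^{\,2-p-j}\pi(\bar r^2,t),\qquad
\Psi_j(y)=\int E\big[\psi_j(\|y-\theta\|,t)\mid t\big]\,dt.
$$

**Lemma 3.1.** *There are constants $r_1,C_0>0$ such that, whenever $\operatorname{dist}(\beta,V)\ge r_1$,*
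$$
R(\beta)-p\ge\frac{\Psi_2(\beta)}{C_0\Psi_0(\beta)}-C_0\frac{\Psi_1(\beta)^2}{\Psi_0(\beta)^2}.
$$

*Proof.* By A.1,
$$
-(1+c)\le t_0\,\partial\log\pi/\partial t_0\le-(1-b). \tag{3.2}
$$
Write $\varphi_v(r)=(2\pi v)^{-p/2}\exp\{-r^2/(2v)\}$, and for $j=0,2$ let
$$
k_j(r,t)=\int_0^\infty v^{-j/2}\varphi_v(r)\pi(t_0,t)\,dt_0.
$$

[The size of $k_j$] We claim that $k_j\asymp\psi_j$ uniformly in $(r,t)$. Integration over $[\bar r^2,2\bar r^2]$ gives the lower bound. For $t_0\ge\bar r^2$ we have $\pi(t_0,t)\le(t_0/\bar r^2)^{b-1}\pi(\bar r^2,t)$, and this range contributes $O(\psi_j)$ because $b<p/2$. For $t_0<\bar r^2$ the same bound holds with an extra factor $(2\bar r^2/v)^c$. Since $(\bar r^2/v)^{c+(p+j)/2}\exp\{-r^2/(2v)\}$ is bounded and $b>0$, this range also contributes $O(\psi_j)$.

As a radial function on $\mathbb R^p$, $k_0$ satisfies $\|\nabla k_0\|=rk_2$ and $\Delta k_0\ge-pk_2$. Hence
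$$
m\asymp\Psi_0,\qquad m\,E[\kappa\mid y]\asymp\Psi_2,\qquad \|\nabla m\|\lesssim\Psi_1,\qquad -\Delta m\lesssim\Psi_2. \tag{3.3}
$$

[The sign of $\Delta m$] We have $\Delta\varphi_v=2\,\partial\varphi_v/\partial v$, which is non-negative when $v\le2$ and $r^2\ge2p$. For such $r$, discard the range $t_0\le1$ and integrate by parts on the rest. By (3.2),
$$
\tfrac12\Delta k_0(r,t)\ge-\varphi_2(r)\pi(1,t)+(1-b)\int_1^\infty\varphi_v(r)\frac{\pi(t_0,t)}{t_0}\,dt_0.
$$
The integral is $\gtrsim\psi_2(r,t)$. Since $\pi(1,t)\le r^{2+2c}\pi(r^2,t)$, the first term is $o(\psi_2(r,t))$ as $r\to\infty$, uniformly in $t$. As $\|y-\theta\|\ge\|x\|$, there is $r_0$ such that
$$
\Delta m(y)\gtrsim\Psi_2(y)\qquad\text{if }\|x\|\ge r_0. \tag{3.4}
$$

[Averaging] By (3.2), there is $\ell_0$ such that
$$
(1+\|\xi\|)^{-\ell_0}\le\frac{\Psi_j(\beta+\xi)}{\Psi_j(\beta)}\le(1+\|\xi\|)^{\ell_0}\qquad\text{for all }\beta,\xi. \tag{3.5}
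$$
Take $y=\beta+\xi$ with $\xi\sim N_p(0,I_p)$ in (2.2), and let $r_1>r_0+1$. By (3.3) and (3.5), the expectation of $\|\nabla m\|^2/m^2$ is $\lesssim\Psi_1(\beta)^2/\Psi_0(\beta)^2$.

For $\Delta m/m$, the event $\|\xi\|\le1$ contributes $\gtrsim\Psi_2(\beta)/\Psi_0(\beta)$ by (3.4), and the event $1<\|\xi\|\le r_1-r_0$ contributes a non-negative amount. The negative part on the remaining event has expectation
$$
\lesssim\frac{\Psi_2(\beta)}{\Psi_0(\beta)}\,E\big[(1+\|\xi\|)^{2\ell_0};\ \|\xi\|>r_1-r_0\big].
$$
Taking $r_1$ large proves the lemma. ∎

Suppose that $S_*$ does not span. We will find $\beta$ at which $\Psi_0\Psi_2/\Psi_1^2$ is arbitrarily large.

Choose a unit vector $e\in V$ orthogonal to the columns of $Z_j$ for all $j\in S_*$. There is $k$ with $e^{\top}A_ke>0$, and necessarily $\chi_k=0$. Let $r$ be large. Given scales with $t_k>r^2$ and $T\le Mr^2$, the vector $\theta/r$ is normal with bounded covariance, and $e^{\top}\theta/r$ has variance at least $e^{\top}A_ke$. By (2.6), there is $\eta\in(0,1)$, independent of $r$, such that
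$$
P\big(t_k>r^2,\ |e^{\top}\theta|\ge2\eta r,\ \|\theta\|\le r/\eta\big)\ge\rho F(r^2)/2. \tag{3.6}
$$
Define
$$
U_r=\{y:\ |e^{\top}z|\ge\eta r,\ \|z\|\le2r/\eta,\ r_1\le\|x\|\le r\},\qquad
\tilde\Psi_j=\frac{r^{p+j}}{F(r^2)}\Psi_j.
$$

[The lower bound of $\tilde\Psi_0$] On the event $\{t_0>r^2,\ T\le Mr^2\}$, all eigenvalues of $vI_p+A(t)$ are of order $r^2$. By (2.6) and (3.3),
$$
\tilde\Psi_0\gtrsim1\quad\text{on }U_r. \tag{3.7}
$$

[The contribution of distant $\theta$] We claim that there is $C_*$ with the following property. For each fixed $\delta\in(0,\eta/2)$ and all sufficiently large $r$, the event $\|y-\theta\|\ge\delta r$ contributes at most $C_*$ to $\tilde\Psi_1(y)$ and to $\tilde\Psi_2(y)$, for every $y\in U_r$. It is essential that $C_*$ does not depend on $\delta$.

For $s\ge1$, the function $\psi_j(s,t)$ decreases in $s$ and is at most $2s^{-p-j}\int_{s^2/2}^{s^2}\pi(t_0,t)\,dt_0$. So for any set $\mathcal E$, the event $\{\theta\in\mathcal E,\ \|y-\theta\|\ge s\}$ contributes at most
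$$
2s^{-p-j}P(t_0>s^2/2,\ \theta\in\mathcal E) \tag{3.8}
$$
to $\Psi_j(y)$. By regular variation, the contribution of $\|y-\theta\|\ge\eta r/2$ to $\tilde\Psi_j(y)$ is bounded for large $r$, say by $C_*-1$.

If $\delta r\le\|y-\theta\|<\eta r/2$, then $|e^{\top}\theta|\ge\eta r/2$. In view of (3.8), it remains to show that
$$
P\big(t_0>\delta^2r^2/2,\ |e^{\top}\theta|\ge\eta r/2\big)=o(F(r^2)). \tag{3.9}
$$
Only components $i\notin S_*$ enter $e^{\top}\theta$. For these, $\chi_i=0$ gives $P(t_0>\delta^2r^2/2,\ t_i>\varepsilon r^2)=o(F(r^2))$ for every $\varepsilon>0$. If all these $t_i$ are at most $\varepsilon r^2$, Chebyshev's inequality bounds the conditional probability of $|e^{\top}\theta|\ge\eta r/2$ by $O(\varepsilon)$. Letting $r\to\infty$ and then $\varepsilon\to0$ proves (3.9) and the claim.

[The supremum of $\tilde\Psi_2$] Fix $0<\delta\le\min\{\eta,1/(r_1+1)\}$. Since $\chi_k=0$, the event in (3.6), intersected with $\{v\le\delta^2r^2\}$, has probability at least $\rho F(r^2)/4$ for large $r$.

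Under the marginal law, $y=\theta+\sqrt v\,\xi$ with an independent standard normal $\xi$. On the above event, $y\in U_r$ whenever the component of $\xi$ in $V$ has norm at most $1$ and the component in $V^\perp$ has norm in $[r_1,r_1+1]$. This has a fixed positive probability because $d\ge1$. Therefore
$$
\int_{U_r}\Psi_2(y)\,dy\asymp E[\kappa;\ y\in U_r]\gtrsim(\delta r)^{-2}F(r^2),
$$
with constants independent of $\delta$. The volume of $U_r$ is $O(r^p)$ and $\delta$ is arbitrarily small, so
$$
\sup_{U_r}\tilde\Psi_2\to\infty\qquad(r\to\infty). \tag{3.10}
$$

[The choice of $\beta$] Fix $H>\max(C_*,2/\eta)$, put $\delta=1/H$, and take $r$ large. By (3.10), $\tilde\Psi_2>H$ at some point of $U_r$. At points of $U_r$ with $\|x\|=r$, every $\theta$ is at distance at least $r$, so $\tilde\Psi_2\le C_*$. The function $\tilde\Psi_2$ is continuous by (3.5). Moving $x$ radially, we find $\beta\in U_r$ with $\tilde\Psi_2(\beta)=H$.

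The event $\|\beta-\theta\|<\delta r$ contributes at most $\delta\tilde\Psi_2(\beta)=1$ to $\tilde\Psi_1(\beta)$. Thus $\tilde\Psi_1(\beta)\le C_*+1$, and (3.7) gives
$$
\Psi_0(\beta)\Psi_2(\beta)/\Psi_1(\beta)^2\gtrsim H,
$$
with a constant independent of $H$. For large $H$, Lemma 3.1 yields $R(\beta)>p$. ∎

### 3.2. An explicit sufficient condition

The upper levels will enter only through the standardized posterior residual
$$
N(t_0)=\sup_{z\in V}\ \kappa\,E\big[\|z-\theta\|^2\mid z,t_0\big].
$$

**Theorem 3.2.** *Suppose $N(t_0)\le N$ for all $t_0$, and put $q=(p-N)/2-b$. If $q>0$ and*
$$
q-\sqrt q\ge\Lambda_p, \tag{3.11}
$$
*then $D\le0$ everywhere, and the Bayes estimator is minimax. Moreover, for $\|x\|^2>p-N$,*
$$
D(y)\le-\frac{4(q-\sqrt q)(q-\sqrt q-\Lambda_p)}{\|x\|^2}. \tag{3.12}
$$

*Proof.* Put $W=\|x\|^2$.

[Case $W\le p-N$] Conditioning on $t_0$ in (2.1) gives
$$
\Delta m/m\le E\big[\kappa\{W+N(t_0)-p\}\mid y\big]\le0.
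$$

[Case $W>p-N$] For fixed $z$, let
$$
G(u,t_0)=\int\varphi\big(z;uI_V+A(t)\big)h(t_0,t)\,dt,\qquad Q(v)=G(v,v-1).
$$
The posterior density of $v$ is proportional to
$$
f(v)=(v-1)^{b-1}v^{-d/2}\exp\{-W/(2v)\}\,Q(v). \tag{3.13}
$$
At $u=v$,
$$
u\frac{\partial}{\partial u}\log G(u,t_0)=\frac{\kappa E[\|z-\theta\|^2\mid z,t_0]-n}{2}\le\frac{N-n}{2}.
$$
Also $\partial G/\partial t_0\le0$ by A.1. Hence $v^{-(N-n)/2}Q(v)$ is non-increasing.

The posterior density of $\kappa$ is proportional to
$$
\kappa^{q-1}\exp(-W\kappa/2)\times\big\{(1-\kappa)^{b-1}\kappa^{(N-n)/2}Q(1/\kappa)\big\},
$$
and the factor in braces is non-decreasing. Since $W/2>q$, Lemma 2.1 and Part 2 of Lemma 2.2 give
$$
W\,E[\kappa\mid y]\ge2(q-\sqrt q). \tag{3.14}
$$
The function $X(X-2\Lambda_p)$ increases for $X\ge\Lambda_p$, so (2.5), (3.11) and (3.14) imply (3.12). ∎

We will also use a truncated form of (3.14). Suppose that $N(t_0)\le N$ is known only for $v\le v_*$. Replacing the factor in braces by zero for $\kappa<1/v_*$ makes it non-decreasing on $(0,1)$. Hence, for $W>p-N$,
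$$
W\,E[\kappa\mid y,\ v\le v_*]\ge2(q-\sqrt q). \tag{3.15}
$$

### 3.3. Proof of Parts 2 and 3 of Theorem 3.1

From now on, unspecified constants depend only on $\pi$. The next lemma shows that extra bottom-level variance within $V$ can be transferred to the upper levels. Under tail dependence, the prior cost of the transfer is bounded uniformly in $t_0$.

**Lemma 3.2.** *Let $S$ span. Put $\iota=0$ if $S\subset S_*$, and $\iota=1$ otherwise. There are constants $C_1,C_2$ such that for all $z$, $t_0$ and $\lambda\ge1$,*
$$
\log\frac{G(\lambda v,t_0)}{G(v,t_0)}\le C_1(J_S+\log\lambda+\iota\log v), \tag{3.16}
$$
$$
N(t_0)\le n+\frac d4+C_2\frac pd\,(J_S+\iota\log v). \tag{3.17}
$$

*Proof.* Take weights $a_k$ as in (3.1), with $a_k=0$ for $k\notin S$, and put
$$
B=p+\sum_k\|A_k\|+\sum_ka_k,\qquad \ell=v/B^2.
$$
We use the elementary inequality
$$
\varphi(z;\Sigma)\le(\det\Sigma'/\det\Sigma)^{1/2}\varphi(z;\Sigma')\qquad\text{for }\Sigma\preceq\Sigma'. \tag{3.18}
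$$

[One component] For $u>0$, let
$$
\omega_k(t_0,u)=P\big(t_k>u/M\ \big|\ t_0,\ \max_{j\ge1}t_j\le u\big).
$$
By A.1, and by rescaling $t$ and using A.2,
$$
\Big|\log\frac{\omega_k(t_0,u)}{\omega_k(t_0',u')}\Big|\le c\Big|\log\frac{1+t_0}{1+t_0'}\Big|+2KL\Big|\log\frac{u}{u'}\Big|.
$$
If $\chi_k>0$, apply (2.7) with $s=s_0v$. It provides $t_0'\in(s,Ms]$ with $\omega_k(t_0',Ms)\ge\rho$, and we compare $(t_0,\ell)$ with $(t_0',Ms)$. If $\chi_k=0$, we compare it with $(1,1)$ instead. In both cases, for a constant $C'$,
$$
\omega_k(t_0,\ell)\ge\omega:=(Bv^{\iota})^{-C'}\qquad(k\in S).
$$

[Several components] Let $\Gamma\subset\{1,\dots,K\}$. Fix $t_0$ and values $t_j>\ell$ for $j\notin\Gamma$, and consider the conditional law of $t_\Gamma$ restricted to $(0,\ell]^\Gamma$. We claim that under this law,
$$
P\big(t_k>\ell/M\text{ for all }k\in S\cap\Gamma\big)\ge\omega^K. \tag{3.19}
$$
The law is MTP$_2$, so by Lemma 2.1 the probability is at least the product of the individual probabilities.

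Now compare with any other values $t'_j\le\ell$, $j\notin\Gamma$. By A.2, the ratio $h(t_0,t_\Gamma,t_{\Gamma^c})/h(t_0,t_\Gamma,t'_{\Gamma^c})$ is non-decreasing in $t_\Gamma$. By Lemma 2.1, each individual probability is therefore at least its value under $t'_{\Gamma^c}$. Averaging over $t'_{\Gamma^c}$ shows that it is at least $\omega_k(t_0,\ell)$. This proves (3.19).

[Removing small variances] Put $\lambda'=\lambda+1/B$. Suppose $t$ and $t'$ agree outside $\Gamma$ and have all their $\Gamma$-coordinates in $(0,\ell]$. Then
$$
0\preceq\{\lambda'vI_V+A(t')\}-\{\lambda vI_V+A(t)\}\preceq(2v/B)I_V.
$$
Since $(1+2/B)^{n/2}<3$, (3.18) gives
$$
\varphi(z;\lambda vI_V+A(t))\le3\,\varphi(z;\lambda'vI_V+A(t')).
$$
Average $t'_\Gamma$ over the event in (3.19), integrate over the $t$ with $\{j:t_j\le\ell\}=\Gamma$, and sum over $\Gamma$. With $\Omega=\{t:t_k>\ell/M\text{ for all }k\in S\}$, we obtain
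$$
G(\lambda v,t_0)\le3\omega^{-K}\int_\Omega\varphi\big(z;\lambda'vI_V+A(t)\big)h(t_0,t)\,dt. \tag{3.20}
$$

[Transferring the variance] For $t\in\Omega$, let $t^+=t+(\lambda'-1)va$, where $a=(a_1,\dots,a_K)$. Then
$$
vI_V+A(t^+)=\lambda'vI_V+A(t)+(\lambda'-1)v\{A(a)-I_V\}.
$$
The last term is positive semidefinite. Because $\lambda'vI_V+A(t)\succeq\lambda'vI_V$, adding that term multiplies the determinant by at most $\det A(a)$. By A.2,
$$
h(t_0,t)\le(1+\lambda MB^3)^{KL}h(t_0,t^+).
$$
The map $t\mapsto t^+$ is a translation, so (3.18) and (3.20) yield
$$
G(\lambda v,t_0)\le3\omega^{-K}(1+\lambda MB^3)^{KL}\{\det A(a)\}^{1/2}G(v,t_0).
$$
Taking logarithms and the infimum over $a$ proves (3.16).

[The bound on $N(t_0)$] We have
$$
\frac{G(\lambda v,t_0)}{G(v,t_0)}=\lambda^{-n/2}E\Big[\exp\Big\{\frac{\lambda-1}{2\lambda}\kappa\|z-\theta\|^2\Big\}\ \Big|\ z,t_0\Big].
$$
For $1<\lambda\le2$, Jensen's inequality and (3.16) give
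$$
N(t_0)\le n\lambda+\frac{4C_1}{\lambda-1}(J_S+\log2+\iota\log v).
$$
The choice $\lambda=1+d/(4p)$ proves (3.17), since $J_S\ge\log2$. ∎

We now finish the proof of Theorem 3.1. Take $N=n+d/2$, so that $q=d/4-b$. Under the hypothesis of Part 2 or Part 3, $d^2\ge Cp\log2$, while $\Lambda_p=O(\sqrt p)$. For $C$ large, we thus have $d>2$, $q>0$ and
$$
q-\sqrt q\ge2\Lambda_p. \tag{3.21}
$$

[Part 2] Use (3.17) with $S=S_*$ and $\iota=0$. If $C\ge4C_2$, then $N(t_0)\le N$ for all $t_0$, and Theorem 3.2 applies.

[Part 3] Let $J=J_{\{1,\dots,K\}}$ and $v_*=\exp\{d^2/(8C_2p)\}$. If $C\ge8C_2$, then (3.17) gives $N(t_0)\le N$ for $v\le v_*$. We bound $D(y)$ in three ranges of $W=\|x\|^2$.

If $W\le d/2$, the event $v\le v_*$ makes a non-positive contribution to $\Delta m/m$ in (2.1). By Part 2 of Lemma 2.3, $D(y)\le2(p+\Lambda_p)/v_*$.

If $W\ge\sqrt{v_*}/2$, then (2.5) gives $D(y)\le\Lambda_p^2/W\le2\Lambda_p^2/\sqrt{v_*}$.

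Suppose $d/2<W<\sqrt{v_*}/2$. For $v\in[W,2W]$ and $v'>v_*$, A.1 and (3.16) give
$$
Q(v')\le G(v',v-1)\le\exp(C_1J)\,(v')^{C_1}Q(v).
$$
Since $v\le\sqrt{v'}$, the density (3.13) satisfies
$$
f(v')\le2\exp(C_1J)\,(v')^{C_1-d/4}f(v).
$$
As $d\ge d^2/p\ge CJ$, the factor multiplying $f(v)$ has integral at most one over $v'>v_*$ when $C$ is large. The interval $[W,2W]$ has length at least one and lies below $v_*$, so $P(v\le v_*\mid y)\ge1/2$. By (3.15) and (3.21), $W\,E[\kappa\mid y]\ge2\Lambda_p$. Hence $D(y)\le0$ by (2.5).

Altogether, $\sup D$ is at most a constant times $p\,v_*^{-1/2}$. Since $v_*\ge p^{C/(8C_2)}$, for $C$ large we get
$$
\sup_yD(y)\le v_*^{-1/4}\le\exp\{-d^2/(Cp)\}.
$$
Now (2.2) completes the proof. ∎

## 4. Choices of the joint prior

### 4.1. Independent half-Cauchy and half-$t$ priors

Let $\tau_0,\dots,\tau_K$ be independent half-$t$ variables with $\nu>0$ degrees of freedom and arbitrary scales $\sigma_k>0$. Then
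$$
\pi(t_0,t)\propto\prod_{k=0}^Kt_k^{-1/2}(\nu\sigma_k^2+t_k)^{-(\nu+1)/2}.
$$
The half-Cauchy case is $\nu=1$. Assumptions A.1–A.3 hold with $b=1/2$, and $\chi_k=0$ for every $k$.

**Corollary 4.1.** *Under independent half-$t_\nu$ priors, the Bayes estimator is not minimax for any choice of scales and any design with $n\ge1$ and $d\ge1$.*

By Part 3 of Theorem 3.1, the violation is exponentially small in well-replicated designs.

### 4.2. The multivariate half-Cauchy prior

Let $\tau_k=|g_k|/|g|$, where $g,g_0,\dots,g_K$ are independent standard normal variables. Each $\tau_k$ is standard half-Cauchy, and
$$
\pi(t_0,t)\propto\Big(1+\sum_{k=0}^Kt_k\Big)^{-(K+2)/2}\prod_{k=0}^Kt_k^{-1/2}. \tag{4.1}
$$
Equivalently, $(1,t_0,\dots,t_K)$ divided by its sum is Dirichlet$(1/2,\dots,1/2)$. This extends the Beta$(1/2,1/2)$ law of the shrinkage coefficient in the one-scale model.

Assumption A.1 holds with $b=1/2$ and $c=(K+2)/2$. Assumption A.2 holds with $L=c+1/2$, since the mixed second derivatives of $\log h$ are positive. Assumption A.3 holds with
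$$
\chi_k=\frac{E\min(|g_0|,|g_k|)}{E|g_0|}=2-\sqrt2>0.
$$
Thus $S_*$ spans in every design. Here $\gamma=1$, and (2.4) becomes
$$
\Lambda_j=K+4+\sqrt{j+K+3}.
$$

**Corollary 4.2.** *Let $n_k=\operatorname{rank}Z_k$, and suppose $\|A_k\|\ge1$ for all $k$, as holds for incidence matrices. Choose $a_k\ge0$ with $\sum_ka_kA_k\succeq I_V$, and put*
$$
N=\sum_{k=1}^Ka_k\big(\operatorname{tr}A_k+\|A_k\|\Lambda_{n_k}\big),\qquad q=\frac{p-N-1}{2}.
$$
*If $q>0$ and $q-\sqrt q\ge\Lambda_p$, the Bayes estimator under (4.1) is minimax.*

*Proof.* Fix $t_0$ and $k$, and let $m_V$ be the conditional density of $z$ given $t_0$. As in (2.1),
$$
\kappa E\big[(z-\theta)^{\top}A_k(z-\theta)\mid z,t_0\big]=\operatorname{tr}A_k+v\frac{\operatorname{tr}(A_k\nabla^2m_V)}{m_V}. \tag{4.2}
$$

Write $A_k=\|A_k\|HH^{\top}$, where $H:\mathbb R^{n_k}\to V$ is injective, and put $s=\|A_k\|t_k/v$. Given $t_0$ and all $t_j$ with $j\ne k$, the vector $z$ has the law of $z'+\sqrt v\,Hy'$. Here $z'$ and $y'$ are independent, with
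$$
z'\sim N\Big(0,\ v(I_V-HH^{\top})+\sum_{j\ge1,\,j\ne k}t_jA_j\Big),\qquad y'\mid s\sim N_{n_k}\big(0,(1+s)I_{n_k}\big).
$$
The conditional density of $s$ is proportional to $s^{-1/2}(s_1+s)^{-c}$ for some $s_1\ge\|A_k\|\ge1$. By Part 1 of Lemma 2.3, the density $m'$ of $y'$ satisfies $\Delta m'\le\Lambda_{n_k}m'$.

For a smooth, compactly supported $f\ge0$ on $V$, integration by parts in $z$ and then in $y'$ gives
$$
\int f\,v\operatorname{tr}(HH^{\top}\nabla^2m_V)\,dz
=E\int f(z'+\sqrt v\,Hy')\,\Delta m'(y')\,dy'
\le\Lambda_{n_k}\int f\,m_V\,dz.
$$
So the last term of (4.2) is at most $\|A_k\|\Lambda_{n_k}$. Multiplying (4.2) by $a_k$ and summing gives $N(t_0)\le N$, and Theorem 3.2 applies. ∎

*Balanced one-way layout.* Take $K=1$ and $n$ groups of size $r\ge2$. With $a_1=1/r$, we get $N=n+\Lambda_n$, and the condition reads
$$
q-\sqrt q\ge5+\sqrt{p+4},\qquad q=\frac{d-6-\sqrt{n+4}}{2}.
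$$
Since $n\le d$, the worst case for a given $d$ is $n=d$. At $n=d=54$, the left side exceeds $15.69$ and the right side is below $15.59$. Along $n=d\ge54$, their derivatives are above $0.4$ and below $0.1$, respectively. Hence every balanced one-way layout with $d\ge54$ gives a minimax estimator. Some smaller layouts also qualify, such as five groups of ten.

As $p\to\infty$, the numerator in (3.12) is $d^2(1+o(1))$. This matches the numerator $(d-2)^2$ in the unbiased estimate of the risk gain of the James–Stein estimator that shrinks toward $V$.

*Two-way crossed layout.* Take an $r\times r$ table with random row and column effects, so that $K=2$ and $p=r^2$. With $a_1=a_2=1/r$, we get $N=2(r+6+\sqrt{r+5})$. At $r=9$, $q-\sqrt q>16.6$ and $\Lambda_p<15.3$. For $r\ge9$, their derivatives in $r$ are above $6$ and below $1$, respectively. The estimator is therefore minimax for all $r\ge9$.

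In all these layouts, independent priors with the same marginals fail to give a minimax estimator, by Corollary 4.1.

### 4.3. Half-Cauchy priors with a shared scale

Gelman (2006) also suggested giving several half-Cauchy priors a common unknown scale. Let $\tau_k=\zeta\varepsilon_k$, where the $\varepsilon_k$ are independent standard half-Cauchy variables, and $\zeta$ is independent of them with $P(\zeta>s)=s^{-\alpha}$ for $s\ge1$ and some $\alpha>0$. Then $b=1/2$ and
$$
h(t_0,t)\propto\prod_{k=1}^Kt_k^{-1/2}\int_1^\infty\zeta^{K-\alpha}\prod_{k=0}^K(\zeta^2+t_k)^{-1}\,d\zeta.
$$
The derivative bounds hold with $c=1$ and $L=3/2$. The integrand is MTP$_2$ in $(\zeta,t)$, and this property is preserved by integrating out a variable (Karlin and Rinott, 1980). Thus A.1 and A.2 hold.

With $g(u)=(2/\pi)\arctan u$,
$$
P(\tau_0>s)=\alpha s^{-\alpha}\int_{1/s}^\infty\frac{g(u)}{u^{1+\alpha}}\,du,\qquad
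P(\tau_0>s,\ \tau_k>s)=\alpha s^{-\alpha}\int_{1/s}^\infty\frac{g(u)^2}{u^{1+\alpha}}\,du.
$$
The first probability is regularly varying with index $-\min(\alpha,1)$. If $\alpha<1$, both integrals converge as $s\to\infty$, and $\chi_k>0$. If $\alpha\ge1$, the first integral diverges while $g(u)\to0$ as $u\to0$, so $\chi_k=0$. In both cases A.3 holds, and Theorem 3.1 gives a sharp threshold.

**Corollary 4.3.** *If $\alpha\ge1$, the Bayes estimator is not minimax in any design with $n\ge1$ and $d\ge1$. If $\alpha<1$, it is minimax whenever $d^2\ge CpJ_{\{1,\dots,K\}}$, where $C$ depends only on $\alpha$ and $K$.*
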